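# Private Decision Trees When the Loss Is Chosen Afterwards

Claude

*Autonomous unpublished manuscript*

**Abstract.** Differentially private algorithms for decision trees fix a proper loss and then spend their budget on it. We ask what it costs to reverse the order, by making one private release from which a nearly optimal tree can later be extracted for any proper loss. With $m$ examples, $K$ candidate tests and $n=\varepsilon m/\log K$, a loss known in advance costs $O(1/n)$ at any fixed depth. When tests are numerous, we determine the cost of an unknown loss up to absolute constants, for both pure and approximate privacy. For pure privacy it is $n^{-2/3}$ for a split, $n^{-2/7}$ at depth two, and $4^{-d}n^{-2/(2^{d+1}-1)}$ at depth $d$, until it levels off at $1/\log^2 n$. Postponing only the parameter of Nock and Henecka's M$\alpha$-loss already costs $n^{-4/5}$ for a split, up to a logarithmic factor. Ensembles avoid the deterioration of the exponent: a linear combination of released trees competes with the best depth-$d$ tree, for every loss, at cost $O((2^d/n)^{2/3})$.

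## 1 Introduction

A privacy budget can be spent only once, but the criterion by which a model is judged is often revised. For decision trees (DTs), that criterion is the Bayes risk of a proper loss. Friedman and Schuster (2010) used it as the score of the exponential mechanism. Nock and Henecka (2020) showed that its sensitivity is essentially a value of its perspective transform, and introduced the M$\alpha$-loss to tune that value. In these works, and in later analyses of private trees (Wang et al., 2020; Asadi et al., 2022), the loss that scores a split is settled before the split is drawn. *What is the price of choosing the loss after the budget is gone?*

Without privacy, costs can be postponed by keeping the ROC convex hull of the candidates (Provost and Fawcett, 2001). Under differential privacy (DP), one release of a single count can serve all users optimally (Ghosh et al., 2009), although this fails for richer queries (Brenner and Nissim, 2010). The ROC curve of a given classifier can also be released (Stoddard et al., 2014). None of these private results selects among many trees. General methods for answering many losses (Ullman, 2015) need a sample polynomial in the number $K$ of tests, and so does any release of all the tests' statistics (Bun et al., 2014). Selection for one loss pays only $\log K$. To our knowledge, the price of postponing the loss in this logarithmic regime has not been studied.

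**The first contribution** determines that price as a function of depth, with upper and lower bounds that match up to absolute constants. From depth two onwards, it decays more slowly than the usual $m^{-1/2}$ sampling error.

**The second contribution** is the algorithm that attains it. It privately builds a small portfolio of trees, and its analysis bounds how many trees can be useful for different losses.

**The third contribution** treats the M$\alpha$-loss. Leaving just $\alpha$ open has an exponent of its own, strictly between those of a known loss and of an arbitrary one.

**The fourth contribution** shows that linear combinations of trees keep the depth-one exponent at every depth.

Definitions are in §2, the four contributions occupy §§3–6, and §7 concludes. All proofs are in the appendix.

## 2 Definitions

▷ **Trees.** There are $K\ge2$ public binary tests, so we identify an observation with a point of $\{0,1\}^K$. The sample $S$ has $m$ examples with labels in $\{-1,1\}$. Let $\mathcal H$ be the set of trees of depth at most $d\ge1$, with unlabelled leaves, and let $r=2^d$. Then $|\mathcal H|\le(K+1)^r$.

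The *table* of a tree gives, for each leaf $j$, the fraction $w_j$ of $S$ that reaches it and the fraction $P_j$ of $S$ that reaches it with a positive label. The *posterior* of the leaf is $q_j=P_j/w_j$.

▷ **Losses.** Let $\mathcal L$ be the set of continuous concave functions $L$ on $[0,1]$ with $L(0)=0$ and $L(q)=L(1-q)$. These are Bayes risks of symmetric proper losses, and we call them losses for short. For any concave $L$, the risk of a tree is
$$F_L(h)=\sum_j w_jL(q_j),$$
and its *regret* is $F_L(h)-\min_{\mathcal H}F_L$. A real-valued classifier $H$ is scored by the sample average of $\psi_L(yH(x))$, where $\psi_L(z)=\max_{u\in[0,1]}\{L(u)-uz\}$ is the convex surrogate. The infimum of this score over the leaf values of a tree $h$ is $F_L(h)$.

We use the mixture representation of Schervish (1989) in the following form. For a probability measure $\mu$ on $[0,1]$, put
$$L_\mu(q)=\int\min\{q,c\}\,d\mu(c),\qquad \varphi_h(c)=\sum_j\min\{P_j,cw_j\},\qquad F_\mu(h)=F_{L_\mu}(h)=\int\varphi_h\,d\mu .$$
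The $L_\mu$ are exactly the continuous concave functions that vanish at $0$ and have slopes in $[0,1]$: the right derivative at $q$ is $\mu((q,1])$. Adding an affine function to a loss changes no regret.

▷ **Differential privacy.** A mechanism is $(\varepsilon,\delta)$-DP if replacing one example raises the probability $p$ of any output event to at most $e^\varepsilon p+\delta$. Put $\Lambda=\log(1/\delta)$, with $\Lambda=\infty$ when $\delta=0$. We use the following facts (Dwork and Roth, 2014).

- For $M$ scores of sensitivity $\Delta$, the $\varepsilon_0$-DP exponential mechanism comes within $(2\Delta/\varepsilon_0)\log(M/\beta)$ of the maximum with probability at least $1-\beta$.
- Adding Laplace noise of scale $2/\varepsilon_0$ to each count of a histogram is $\varepsilon_0$-DP.
- An adaptive composition of $T$ mechanisms, each $\varepsilon_0$-DP with $\varepsilon_0\le1$, is both $T\varepsilon_0$-DP and $(\sqrt{2T\Lambda}\,\varepsilon_0+2T\varepsilon_0^2,\delta)$-DP.
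- An $(\varepsilon,\delta)$-DP mechanism is $(J\varepsilon,Je^{J\varepsilon}\delta)$-DP for groups of $J$ examples.

▷ **Standing assumptions.** Throughout,
$$n=\frac{\varepsilon m}{\log K},\qquad 0<\varepsilon\le1,\qquad 0\le\delta\le m^{-3},\qquad r\le n^{1/3},$$
and $n$ exceeds a large absolute constant. The letter $C$ and all asymptotic notation hide absolute constants, unless the depth is said to be fixed.

## 3 The Price of Postponing the Loss

Regrets for different losses need a common unit. Nock and Henecka show that one example can move $mF_L$ by about $mL(1/m)$, the perspective of $L$ at $(1,m)$. We accordingly regard $mL(k/m)$ as the worth of $k$ examples.

**Definition 1.** A *release* is an $(\varepsilon,\delta)$-DP mechanism whose output determines a tree $\hat h(L)\in\mathcal H$ for each $L$ in a family $\mathcal F\subseteq\mathcal L$. For $\eta\le1/2$, it is *$\eta$-accurate* if, for every sample, with probability at least $9/10$,
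$$F_L(\hat h(L))\le\min_{h\in\mathcal H}F_L(h)+L(\eta)\qquad\text{for all }L\in\mathcal F .$$
The *price* of $\mathcal F$ is the infimum of the achievable $\eta$.

The allowed regret is of order $\eta$ for the Gini and 0/1 losses, $\eta\log(1/\eta)$ for entropy, and $\sqrt\eta$ for Matsushita's loss. In this unit, steep losses reduce to the $L_\mu$.

**Lemma 2.** Let $L\in\mathcal L$ and $0<\xi<1/4$. There are $\lambda\ge0$ and a probability measure $\mu$ such that $\tilde L(q)=2\lambda L_\mu(q)-\lambda q$ satisfies
$$\tilde L\le L\le\tilde L+L(2\xi)-2\lambda\xi .$$
Hence a tree with regret at most $\xi$ for $L_\mu$ has regret at most $L(2\xi)$ for $L$.

Removing an example lowers $\varphi_h(c)$ by an amount in $[0,1/m]$, and adding one raises it by such an amount. So $F_\mu$ has sensitivity at most $1/m$, and the exponential mechanism gives any single loss a price of $O(r/n)$. The whole family costs much more.

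**Theorem 3.** Let $R$ be the largest power of two not exceeding $\min\{2^d,\log n\}$, and let
$$\sigma=\min\left\{n^{-\frac2{2R-1}},\ \big(\sqrt\Lambda/n\big)^{\frac4{2R+1}}\right\}.$$
The price of $\mathcal L$ is $O(\sigma/R^2)$. If $K\ge n^3$, it is $\Theta(\sigma/R^2)$.

Some cases are listed below. The last column applies when its entry is the smaller one.

| Depth | Pure DP | Approximate DP |
|---|---|---|
| $1$ | $n^{-2/3}$ | $(\sqrt\Lambda/n)^{4/5}$ |
| $2$ | $n^{-2/7}$ | $(\sqrt\Lambda/n)^{4/9}$ |
| $3$ | $n^{-2/15}$ | $(\sqrt\Lambda/n)^{4/17}$ |
| $2^d\ge\log n$ | $1/\log^2n$ | $1/\log^2n$ |

The last row can be attained by running the exponential mechanism once for each loss in a net. The theorem shows that nothing does better there, so accuracy $\eta$ takes $n=\exp(\Theta(\eta^{-1/2}))$.

The lower bound holds for computationally unbounded mechanisms, and its proof reads only the root test of each returned tree. Some condition on $K$ is necessary, since for fixed $K$ the whole histogram of $S$ can be published.

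## 4 Private Portfolios of Trees

For a nonempty set $A\subseteq\mathcal H$, define
$$\operatorname{gain}(h\mid A)=\max_\mu\min_{h'\in A}\big(F_\mu(h')-F_\mu(h)\big),\qquad \operatorname{gap}(A)=\max_{h\in\mathcal H}\operatorname{gain}(h\mid A).$$
For every $\mu$, some member of $A$ has regret at most $\operatorname{gap}(A)$. The gain has sensitivity at most $2/m$. It is the value of a linear program, because $\mu$ can be supported on the endpoints and breakpoints of the piecewise linear curves $\varphi$ involved.

▷ **Algorithm PORTFOLIO$(N)$.** Put $\kappa(N)=\min\{N,\sqrt{N\Lambda}\}$ and $\varepsilon_0=\varepsilon/(5\kappa(N))$.

1. Start from $A_0=\{h_0\}$, where $h_0$ is any fixed tree.
2. For $i=1,\dots,N$, draw $h_i\notin A_{i-1}$ by the $\varepsilon_0$-DP exponential mechanism with score $\operatorname{gain}(\cdot\mid A_{i-1})$. Set $A_i=A_{i-1}\cup\{h_i\}$. Stop early if no tree remains.
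3. Publish the chosen trees and their class counts at each leaf, with Laplace noise of scale $2/\varepsilon_0$.

This composes at most $3N$ mechanisms, so it is $(\varepsilon,\delta)$-DP. It runs in time polynomial in $m$ and $|\mathcal H|$. A user with loss $L$ takes $\mu$ from Lemma 2 and picks the published tree with the least estimated $F_\mu$.

The next lemma bounds the number of rounds needed.

**Lemma 4.** Let $\eta>0$ and $\zeta\le\eta/4$. Suppose that $\operatorname{gap}(A_N)\ge\eta$ and that
$$\operatorname{gain}(h_i\mid A_{i-1})\ge\operatorname{gap}(A_{i-1})-\zeta\qquad(1\le i\le N).$$
Then:

(a) $N\le\exp(C/\sqrt\eta)$;

(b) if $\eta\le r^{-2}$, then $N\le\big(C/(r^2\eta)\big)^{r-3/2}$.

The exponent has a geometric source. A table has $D=2r-2$ degrees of freedom, and every Bayes risk is concave in them, so only the convex hull of the tables matters. A convex body in dimension $D$ can be approximated with order $\eta^{-(D-1)/2}$ facets or vertices (Dudley, 1974; Bronshtein and Ivanov, 1975), and greedy refinement achieves this (Kamenev, 1992). We borrow from that literature the device of displacing each point along its normal. The factor $r^2$, which makes Theorem 3 tight uniformly in the depth, comes from the ordering of the leaves by posterior.

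## 5 Postponing $\alpha$ in the M$\alpha$-loss

The M$\alpha$-loss has Bayes risk
$$L^{(\alpha)}(q)=2\alpha\sqrt{q(1-q)}+2(1-\alpha)\min\{q,1-q\},\qquad\alpha\in[0,1].$$
This family is a line segment, but serving all of it is polynomially harder than serving its two endpoints.

**Theorem 5.** Let $\delta=0$. At any fixed depth, the price of $\{L^{(\alpha)}:\alpha\in[0,1]\}$ is $O((\log n/n)^{4/5})$. For $d=1$ and $K\ge n^3$, it is $\Omega(n^{-4/5})$.

For one split under pure DP, the exponent is therefore $1$ for a known loss, $4/5$ for an unknown $\alpha$, and $2/3$ for an unknown proper loss. The lower bound uses only $\alpha=O(n^{-2/5})$. At that scale, Matsushita's term decides among splits of nearly equal error.

## 6 Linear Combinations of Trees

Suppose now that the user may combine the released trees.

**Theorem 6.** There is an $(\varepsilon,\delta)$-DP mechanism whose output determines, for each $L\in\mathcal L$, a linear combination $H_L$ of $\pm1$-valued trees of depth at most $d$. With probability at least $9/10$, for all $L\in\mathcal L$,
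$$\frac1m\sum_{i=1}^m\psi_L\big(y_iH_L(x_i)\big)\le\min_{h\in\mathcal H}F_L(h)+L(\eta),\qquad \eta=O\Big(\min\big\{(r/n)^{2/3},\,(r\sqrt\Lambda/n)^{4/5}\big\}\Big).$$

When $2^d$ is of order $\log n$ and $K\ge n^3$, an ensemble thus has a polynomial rate while a single tree has a logarithmic one.

The mechanism publishes a good classifier for every misclassification cost, and the loss supplies the coefficients. This way of combining cost-sensitive classifiers is the idea of the Probing reduction (Langford and Zadrozny, 2005). Omnipredictors (Gopalan et al., 2022) also serve many losses by leaving the comparison class. Theorems 3 and 6 quantify what leaving the class is worth under privacy.

## 7 Conclusion

Under privacy, committing to a loss has a value that grows quickly with the depth of the tree. We have determined it up to constants and shown that ensembles remove its dependence on depth from the exponent.

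Several points remain open. Theorem 5 has a logarithmic gap, and we do not know whether Theorem 6 is optimal. PORTFOLIO enumerates $\mathcal H$, so it is polynomial in $K$ only at fixed depth. Our benchmark is the optimal tree, which need not be the greedy tree beyond depth one. All bounds are worst-case, and we have not evaluated them on data.

## References

- Asadi, Carmosino, Jahanara, Rafiey, Salamatian (2022). Private boosted decision trees via smooth re-weighting. arXiv:2201.12648.
- Brenner, Nissim (2010). Impossibility of differentially private universally optimal mechanisms. *FOCS*.
- Bronshtein (1976). ε-entropy of convex sets and functions. *Siberian Math. J.* 17.
- Bronshtein, Ivanov (1975). The approximation of convex sets by polyhedra. *Siberian Math. J.* 16.
- Bun, Ullman, Vadhan (2014). Fingerprinting codes and the price of approximate differential privacy. *STOC*.
- Dudley (1974). Metric entropy of some classes of sets with differentiable boundaries. *J. Approx. Theory* 10.
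- Dwork, Roth (2014). *The Algorithmic Foundations of Differential Privacy*.
- Friedman, Schuster (2010). Data mining with differential privacy. *KDD*.
- Ghosh, Roughgarden, Sundararajan (2009). Universally utility-maximizing privacy mechanisms. *STOC*.
- Gopalan, Kalai, Reingold, Sharan, Wieder (2022). Omnipredictors. *ITCS*.
- Jain, Raskhodnikova, Sivakumar, Smith (2023). The price of differential privacy under continual observation. *ICML*.
- Kamenev (1992). A class of adaptive algorithms for approximating convex bodies by polyhedra. *Comput. Math. Math. Phys.* 32.
- Langford, Zadrozny (2005). Estimating class membership probabilities using classifier learners. *AISTATS*.
- Nock, Henecka (2020). Boosted and differentially private ensembles of decision trees. arXiv:2001.09384.
- Provost, Fawcett (2001). Robust classification for imprecise environments. *Machine Learning* 42.
- Schervish (1989). A general method for comparing probability assessors. *Ann. Statist.* 17.
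- Steinke, Ullman (2016). Between pure and approximate differential privacy. *J. Privacy and Confidentiality* 7.
- Steinke, Ullman (2017). Tight lower bounds for differentially private selection. *FOCS*.
- Stoddard, Chen, Machanavajjhala (2014). Differentially private algorithms for empirical machine learning. arXiv:1411.5428.
- Ullman (2015). Private multiplicative weights beyond linear queries. *PODS*.
- Wang, Dick, Balcan (2020). Scalable and provably accurate algorithms for differentially private distributed decision tree learning. arXiv:2012.10602.

# Appendix

**Contents.** A: Lemma 2. B: Lemma 4. C: Theorem 3, upper bound. D: Theorem 3, lower bound. E: Theorem 5. F: Theorem 6.

## A Proof of Lemma 2

Let $\lambda$ be a supergradient of $L$ at $2\xi$. It is nonnegative because $2\xi<1/2$. Put
$$\tilde L(q)=\min\{L(q),\lambda q,\lambda(1-q)\}.$$
This function is concave, vanishes at both endpoints, and has slopes in $[-\lambda,\lambda]$. It therefore equals $2\lambda L_\mu(q)-\lambda q$ for some $\mu$.

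For all $q$ we have $L(q)-\lambda q\le L(2\xi)-2\lambda\xi$. Taking $q=0$ shows that the right side is nonnegative. By symmetry it also bounds $L(q)-\lambda(1-q)$, which proves the two inequalities.

If $h$ has regret at most $\xi$ for $L_\mu$, then for every $h'$,
$$F_L(h)\le F_{\tilde L}(h)+L(2\xi)-2\lambda\xi\le F_{\tilde L}(h')+L(2\xi)\le F_L(h')+L(2\xi).\qquad\blacksquare$$

## B Proof of Lemma 4

Let $\mu_i$ attain $\operatorname{gain}(h_i\mid A_{i-1})$. The gap does not increase as $A$ grows, and no tree improves on $A_{i-1}$ by more than the gap. Hence
$$F_{\mu_i}(h_l)-F_{\mu_i}(h_i)\ \ge\ \begin{cases}3\eta/4&\text{if }l<i,\\-\eta/4&\text{for every }l.\end{cases}\tag{1}$$

The curves $\varphi_{h_i}$ are concave, $1$-Lipschitz and $[0,1]$-valued. By (1), they are pairwise at least $3\eta/4$ apart in supremum norm. Such a family has at most $\exp(C/\sqrt\eta)$ members (Bronshtein, 1976). This proves (a). We prove (b) in three steps.

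▷ **A normal form for $\mu_i$.** In the table of $h_i$, discard empty leaves and divide others proportionally until there are exactly $r$. Order them so that $q_1\le\dots\le q_r$. Put $W_j=\sum_{j'\le j}w_{j'}$ and $\Pi_j=\sum_{j'\le j}P_{j'}$.

Take supporting lines $\ell_j$ of $L_{\mu_i}$ at $q_j$, with nonincreasing slopes in $[0,1]$. Then $\ell_j(q)-\ell_{j+1}(q)=\nu_j(q-c_j)$, where
$$\nu_j\ge0,\qquad \sum_{j<r}\nu_j\le1,\qquad q_j\le c_j\le q_{j+1}.$$
Set $c_0=0$ and $c_r=1$. The function
$$\ell_r(q)+\sum_{j<r}\nu_j\min\{q-c_j,0\}$$
equals $\ell_j$ on $[c_{j-1},c_j]$. It therefore dominates $L_{\mu_i}$ and agrees with it at every $q_j$, so it witnesses at least the same gain. That gain is positive, so $\sum\nu_j>0$, and dividing by $\sum\nu_j$ cannot reduce it. Dropping the affine part, we may assume that $\mu_i$ has masses $\nu_j$ at the points $c_j$, with $\sum_{j<r}\nu_j=1$.

For any other table $h'$, with cumulative sums $W'_j,\Pi'_j$, we have $\varphi_{h'}(c_j)\le\Pi_j'+c_j(1-W_j')$. Equality holds for $h'=h_i$. Thus (1) remains true with $F_{\mu_i}$ replaced by the linear form
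$$\Gamma_i(h')=\sum_{j<r}\nu_j(\Pi'_j-c_jW'_j).$$

▷ **Counting types.** The *type* of the index $i$ consists of the integers
$$a_j=\lfloor rc_j\rfloor,\qquad b_j=\lfloor rW_j\rfloor,\qquad e_j=\lfloor r^2Z_j\rfloor\qquad(1\le j<r),$$
where $Z_j=\Pi_j-a_jW_j/r$. All these quantities are zero for $j=0$.

The sequences $a$ and $b$ are nondecreasing with values in $\{0,\dots,r\}$, so each has at most $4^r$ possibilities. Fix them, and let $a_j',b_j'$ be their increments. We have
$$r^2(Z_j-Z_{j-1})=(rw_j)(rq_j-a_j)-a_j'\,rW_{j-1},$$
with $rw_j\in[0,b_j'+1]$, $rq_j-a_j\in[-a_j',1]$ and $rW_{j-1}\in[b_{j-1},b_{j-1}+1]$.

Given $e_{j-1}$, this confines $r^2Z_j$ to an interval of length at most $2(a_j'+1)(b_j'+1)$. So $e_j$ has at most $4\cdot2^{a_j'+b_j'}$ possible values. Multiplying over $j$ gives at most $16^r$ sequences $e$, and hence at most $256^r$ types.

▷ **Packing within a type.** Fix a type and let $D=2r-2$. To each index $i$ of that type, attach two vectors of $\mathbb R^D$:
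$$x_i=(rW_j-b_j,\ r^2Z_j-e_j)_{j<r},\qquad y_i=\big(r\nu_j(a_j-rc_j),\ r\nu_j\big)_{j<r}.$$
They satisfy $\|x_i\|_1\le2r$, $\|y_i\|_1\le2r$ and $\|y_i\|_2\ge\sqrt r$. For two indices of this type,
$$\Gamma_i(h_l)-\Gamma_i(h_i)=r^{-3}\langle y_i,x_l-x_i\rangle .$$
For $l<i$ and $s,s'\in[1,2]$, inequality (1) gives $\langle sy_i-s'y_l,\,x_l-x_i\rangle\ge r^3\eta/4$. Since $\|u+v\|_2^2\ge4\langle u,v\rangle$,
$$\|(x_l-s'y_l)-(x_i-sy_i)\|_2\ge\theta\sqrt r,\qquad\text{where }\theta=r\sqrt\eta\le1 .$$

Let $s$ range over $\{1,1+\theta,\dots\}\cap[1,2]$, which has at least $1/\theta$ elements. All the points $x_i-sy_i$, including those with the same $i$, are at least $\theta\sqrt r$ apart. The cubes of side $\theta/2$ centred at them are therefore disjoint. They lie in the $\ell_1$ ball of radius $7r$, whose volume is $(14r)^D/D!\le(14e)^D$.

The type thus contains at most $(28e)^D\theta^{-(D-1)}$ indices. Summing over types gives
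$$N\le256^r(28e)^{2r}(r^2\eta)^{-(r-3/2)}.$$
Since $r\le4(r-3/2)$, this proves (b). ∎

## C Proof of Theorem 3: upper bound

The definition of $\sigma$ and the inequality $\Lambda\ge1$ give
$$\kappa\big(\sigma^{-(R-3/2)}\big)=n\sigma,\qquad n^{-4/5}\le n^{-\frac4{2R+1}}\le\sigma\le n^{-\frac2{2R-1}}.\tag{2}$$

PORTFOLIO chooses at most $|\mathcal H|\le(K+1)^r$ trees. Put
$$\zeta=Cr^2\kappa(N)/n.\tag{3}$$
By a union bound, with probability at least $9/10$, every selection is within $\zeta$ of the best available score, and the absolute errors in each published table of counts sum to at most $\zeta m$.

On this event, every estimated $F_\mu$ is within $\zeta$ of its true value. The user's tree then has regret at most $\operatorname{gap}(A_N)+2\zeta$ for $L_\mu$. By Lemma 2, it suffices to bound this quantity by a public number $\xi=O(\sigma/R^2)$. If the algorithm stops early, the gap is zero. Let $C_1$ be a large constant, and then let $\gamma_0\le1$ be a small one.

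▷ **Case $r\le\gamma_0\log n$.** Here $R=r$. Take $N=\lceil r^{-8}\sigma^{-(r-3/2)}\rceil$. By (2),
$$\kappa(N)\le1+r^{-4}n\sigma\le2r^{-4}n\sigma,$$
so $\zeta=O(\sigma/r^2)$. Put $\eta=C_1\sigma/r^2\ge4\zeta$. Since $\sigma\le e^{-1/\gamma_0}$, we have $\eta\le r^{-2}$.

If the gap were at least $\eta$, Lemma 4(b) would give $N\le(C/(C_1\sigma))^{r-3/2}$. This is false for large $C_1$, because $r^{8/(r-3/2)}$ is bounded.

▷ **Case $r>\gamma_0\log n$.** Here $R=\Theta(\log n)$, and $\sigma=\Theta(1)$ by (2). Take $N=\lceil n^{1/4}\rceil$. Since $r\le n^{1/3}$, we get $\zeta=O(n^{-1/12})$. Lemma 4(a) then bounds the gap by $O(1/\log^2n)$. ∎

## D Proof of Theorem 3: lower bound

We embed $N$ selection problems in the same $k$ examples and design one loss to read each answer.

▷ **Step 1: many selections at once.** The following lemma combines the Beta-prior argument of Steinke and Ullman (2017) with the replication argument of Steinke and Ullman (2016). Jain et al. (2023) use the same selection problem.

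**Lemma 7.** Let $N,B,k\ge10^4$ and $\delta\le k^{-3}$. Suppose an $(\varepsilon,\delta)$-DP algorithm reads $k$ records in $\{0,1\}^{N\times B}$ and outputs $b_1,\dots,b_N$. Suppose that on every input, with probability at least $9/10$, the mean of coordinate $(i,b_i)$ is within $1/20$ of the largest mean in row $i$, for all $i$. Then
$$k=\Omega\big(\kappa(N)\log B/\varepsilon\big).$$

*Proof.* Put
$$\tau=\min\{10^{-4}N,\Lambda/6\}\ge1,\qquad J=\min\{k,\lfloor\tau/\varepsilon\rfloor\},\qquad k'=\lfloor k/J\rfloor .$$
Given records $X^1,\dots,X^{k'}$, repeat each $J$ times, pad with zero records, and run the algorithm. Since $k'J\ge k/2$, the result has accuracy $1/10$ for the means $\bar X$. It is $(\tau,\delta')$-DP with $\delta'\le ke^\tau\delta\le k^{-3/2}$.

Let $\beta=\frac18\log B\ge1$. Draw independent $p_{ib}\sim\mathrm{Beta}(\beta,\beta)$, and then independent $X^l_{ib}\sim\mathrm{Bernoulli}(p_{ib})$. Integrating the density over $[0.9,0.95]$ gives $\Pr[p_{ib}\ge0.9]\ge e^{-4\beta}=B^{-1/2}$. Hence
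$$\mathbb E\max_b\bar X_{ib}\ge\mathbb E\max_bp_{ib}\ge0.8,$$
and accuracy gives $\mathbb E\bar X_{ib_i}\ge0.6$.

Let $Y_l=\sum_i(X^l_{ib_i}-p_{ib_i})$. Given $X$, the output is independent of $p$, and $\mathbb E[p_{ib}\mid X]=(\beta+k'\bar X_{ib})/(2\beta+k')$. Therefore
$$\frac1{k'}\sum_l\mathbb EY_l=\frac{2\beta}{2\beta+k'}\sum_i\mathbb E\big[\bar X_{ib_i}-\tfrac12\big]\ge\frac{\beta N}{5(2\beta+k')}.$$

For an upper bound, condition on $p$ and replace $X^l$ in the input by an independent copy. The output becomes independent of $X^l$. Privacy and Hoeffding's inequality give $\Pr[Y_l>t]\le e^{\tau-2t^2/N}+\delta'$. Cap the exponential term at $1$ and integrate over $[0,N]$ to get $\mathbb EY_l\le2\sqrt{N\tau}+N\delta'$. Thus
$$\frac{\beta}{5(2\beta+k')}\le2\sqrt{\tau/N}+\delta'.$$

The left side is at least $1/(15k)\ge2\delta'$, so $2\beta+k'\ge\beta\sqrt{N/\tau}/20$. As $\sqrt{N/\tau}\ge100$, we obtain $k'\ge0.03\,\beta\sqrt{N/\tau}\ge3$. In particular $J<k$, so $J\ge\tau/(2\varepsilon)$. Finally $k\ge Jk'=\Omega(\beta\sqrt{N\tau}/\varepsilon)$, and $\sqrt{N\tau}=\Theta(\kappa(N))$. ∎

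▷ **Step 2: tables and losses.** Let $\gamma$ be a small absolute constant. Constants hidden in $O(\cdot)$ below do not depend on it. We build tables with $R$ *levels*. Put $j_*=R/2$ and
$$q_j=\begin{cases}1/8+\gamma j/R,&j\le j_*,\\3/8+\gamma j/R,&j>j_*,\end{cases}\qquad \Delta_j=\frac{q_{j+1}-q_j}2\ge\frac\gamma{2R},\qquad\bar c_j=q_j+\Delta_j .$$
The base table gives level $j$ weight $1/R$ and posterior $q_j$. We describe a table by its cumulative sums $W_j$ and $Z_j=\Pi_j-\bar c_jW_j$ for $j<R$, keeping the totals $W_R$ and $\Pi_R$ fixed.

A parameter is a vector $z=(u_j,v_j)_{j<R}$ with entries in $[0,1]$ and $v_{j_*}=0$. Parameters form a cube of dimension $2R-3$. Define the loss
$$L_z(q)=\sum_{j<R}\nu_j\min\{q,1-q,c_j\},$$
where
$$\nu_{j_*}=1,\qquad\nu_j=\frac{1+v_j}R\quad(j\ne j_*),\qquad c_j=\bar c_j-\frac{\Delta_ju_j}{2R\nu_j}.$$
Then $L_z\in\mathcal L$, $1\le\sum\nu_j\le3$, and
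$$q_j+\frac\gamma{4R}\le c_j\le q_{j+1}-\frac\gamma{4R}.\tag{4}$$

The table $t(z)$ is obtained by adding the following perturbations to the base table:
$$\dot W_j=-\frac{2\gamma^2u_j}{\Delta_jR^2},\qquad\dot Z_j=-\frac{\gamma^2v_j}{R^2}\quad(j\ne j_*),\qquad\dot Z_{j_*}=\frac{\gamma^2}{R^3}\Big(\sum_jv_j+\frac{\|z\|_2^2}2\Big).$$
Its weights are $w_j=(1+O(\gamma))/R$. With terms of index $0$ or $R$ read as zero,
$$P_j-q_jw_j=\dot Z_j-\dot Z_{j-1}+\Delta_j\dot W_j+\Delta_{j-1}\dot W_{j-1}=O(\gamma^2/R^2).$$
So its posteriors are $q_j+O(\gamma^2/R)$. They lie below $1/2$ and, by (4), interlace the kinks of every one of our losses. For any table with these two properties,
$$F_{L_z}=\sum_{j<R}\nu_j\big(\Pi_j+c_j(1-W_j)\big)=\sum_{j<R}\Big(\nu_jc_j+\nu_jZ_j+\frac{\Delta_ju_j}{2R}W_j\Big).\tag{5}$$
The perturbations for $z'$ add $\gamma^2R^{-3}(\|z'\|_2^2/2-\langle z,z'\rangle)$ to this expression. Hence
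$$F_{L_z}(t(z'))-F_{L_z}(t(z))=\frac{\gamma^2}{2R^3}\|z-z'\|_2^2.\tag{6}$$

A Euclidean ball of radius $\theta\sqrt D$ in $\mathbb R^D$ has volume at most $(5\theta)^D$. Apply this with $D=2R-3$ and $\theta=\sqrt\sigma/5$ to a maximal separated subset of the cube. We obtain parameters $z_1,\dots,z_N$ with
$$N=\big\lceil\sigma^{-(R-3/2)}\big\rceil,\qquad\|z_i-z_{i'}\|_2^2\ge\sigma R/50\quad(i\ne i').\tag{7}$$
By (2), $n^{1/3}\le N\le n^2+1$. Write $L_i=L_{z_i}$.

▷ **Step 3: the sample.** Let $\gamma_1\le\gamma^2/4000$ be another small constant, and put
$$B=\Big\lfloor\frac K{Nd}\Big\rfloor\ge K^{1/4},\qquad k=\Big\lfloor\frac{\gamma_1\sigma m}{R^2}\Big\rfloor .$$
For large $n$, the numbers $N,B,k$ all exceed $10^4$.

Form $NB$ disjoint groups of $d$ coordinates, indexed by pairs $(i,b)$, and set any remaining coordinates to zero. Each group has $r$ value patterns, which we call *cells*. Divide the cells of even parity equally among levels $1,\dots,j_*$, and those of odd parity equally among the other levels. Let $h_{ib}$ be the complete tree on group $(i,b)$. The sample has two parts.

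*Ordinary examples.* There are $m-k$ of these. In group $(i,b)$ they follow the table $t(z_i)$, spread equally over the cells of each level. To obtain integer counts, list the cells by level, then round the running totals of positives down and those of negatives up. The class totals are the same in all groups, so the counts can be realised jointly. Step 4 says how.

*Hidden examples.* There are $k$ of these, all positive, and they encode records $X^1,\dots,X^k\in\{0,1\}^{N\times B}$. In group $(i,b)$, example $l$ goes to level $R$ if $X^l_{ib}=1$ and to level $1$ otherwise. Within that level it takes cell number $l\bmod(r/R)$. Changing one record changes one example.

A cell receives at most $\lceil kR/r\rceil$ hidden examples. Rounding and hidden examples therefore move its posterior by $O(kR/m+r/m)=O(\gamma^2/R)$. Every cell of level $j$ thus has weight $(1+O(\gamma))/r$ and posterior $q_j+O(\gamma^2/R)$. So (5) still applies, and with (6) it gives
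$$F_{L_i}(h_{i'b})=f_i+\frac{m-k}m\cdot\frac{\gamma^2}{2R^3}\|z_i-z_{i'}\|_2^2+E_{ii'}-\frac km\,\omega_i\bar X_{i'b}.\tag{8}$$
Here $f_i$ depends only on $i$. The rounding error $E_{ii'}$ does not depend on $b$ and satisfies $|E_{ii'}|\le6/m$. The coefficient $\omega_i=\sum_j\nu_j(1-c_j)$ lies in $[1/2,3]$.

▷ **Step 4: mixing groups does not help.**

**Lemma 8.** The ordinary examples can be fixed, independently of $X$, so that $F_{L_z}(h)\ge F_{L_z}(h_{ib})$ for every $z$ and every $h\in\mathcal H$ whose root test lies in group $(i,b)$.

Here tests of unused coordinates, and tests repeated along a path, are first removed from $h$. A tree with no test is assigned to an arbitrary group.

*Proof.* Let $s=\lfloor0.99m/(8r)\rfloor$. For small $\gamma$, every even cell must hold at least $s$ positive and $7s$ negative ordinary examples. Every odd cell must hold at least $3s$ positive and $5s$ negative ones.

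Set aside a *core* of $2rs$ positives and $6rs$ negatives. Independently in each group, distribute the core uniformly at random subject to exactly these counts. Use the other ordinary examples to complete the counts of Step 3.

Consider a conjunction of $a\le d$ literals on distinct coordinates that contains no complete group. Within a group, fixing $a'<d$ coordinates selects equally many even and odd cells. It therefore selects a uniformly random subset of each class of the core, of relative size exactly $2^{-a'}$.

Expose the groups one at a time, and apply Hoeffding's inequality for sampling without replacement. Take a union bound over the at most $(2K+1)^d$ conjunctions. This yields an arrangement in which every such conjunction holds a $2^{-a}$ share of each class of the core, up to an error of $O(d\sqrt{md\log K})$ examples. The error is $o(m/r)$, since $r\le n^{1/3}$ and $m\ge n\log K$. Fix this arrangement.

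Each such conjunction now holds at least $0.98\cdot2^{-a}m/4$ positives, and at least $0.98\cdot2^{-a}\,3m/4$ negatives. A leaf with class masses $P,Q$ contributes $\sum_j\nu_j\min\{P,Q,c_j(P+Q)\}$ to the risk, and this is nondecreasing in both masses. So a leaf defined by such a conjunction contributes at least $0.98\cdot2^{-a}L_z(1/4)$.

Follow each path of $h$ for as long as it tests the root's group. The path ends either in a cell of that group or at a node of depth $a<d$. In the second case, no leaf at or below the node reads a complete group. Together these leaves contribute at least
$$0.98\cdot2^{-a}L_z(1/4).$$
The cells of $h_{ib}$ within the same node are half even and half odd. They contribute at most
$$2^{-a}\Big(\tfrac12L_z(1/8)+\tfrac12L_z(3/8)+O(\gamma)\Big).$$

The kink $c_{j_*}$ has weight $1$ and lies within $O(\gamma)$ of $[7/32,1/4]$. The other terms of $L_z$ are concave, so
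$$L_z(1/4)-\tfrac12L_z(1/8)-\tfrac12L_z(3/8)\ge1/32 .$$
Also $0.02L_z(1/4)\le0.015$. For small $\gamma$, the cells therefore contribute less than the leaves of $h$. Summing over the nodes proves the lemma. ∎

▷ **Step 5: the reduction.** Suppose a release is $\eta$-accurate for $\eta=k/(120m)$. Run it on our sample. With probability at least $9/10$, every $\hat h(L_i)$ has regret at most
$$L_i(\eta)\le3\eta=\frac k{40m}.$$
By Lemma 8, the same bound holds for $h_{i'b_i}$, where $(i',b_i)$ is the group of the root of $\hat h(L_i)$.

If $i'\ne i$, then (7) makes the quadratic term in (8) at least $\gamma^2\sigma/(200R^2)\ge20k/m$. The regret would be at least $(20k-12-3k)/m$, which is too large. Thus $i'=i$, and (8) gives
$$\bar X_{ib_i}\ge\max_b\bar X_{ib}-1/20 .$$

We have obtained an algorithm as in Lemma 7. Using (2) and (7),
$$k=\Omega\big(\kappa(N)\log K/\varepsilon\big)=\Omega(\sigma m).$$
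This contradicts the choice of $k$ when $\gamma_1$ is small. The price is therefore at least $k/(120m)=\Omega(\sigma/R^2)$. ∎

## E Proof of Theorem 5

▷ **Upper bound.** Let $0<\theta\le1/4$. Let $U$ and $V$ be the risks associated, respectively, with
$$\min\{q,1-q\}\qquad\text{and}\qquad\min\big\{q,\,1-q,\,2\sqrt{\theta q(1-q)}\big\}.$$
Then $0\le V\le\sqrt\theta$ and $0\le U-V\le1/2$. Since $2\sqrt{\theta q}-q\le\theta$,
$$0\le F_{L^{(\alpha)}}-2(1-\alpha)U-\alpha\theta^{-1/2}V\le\alpha\sqrt\theta .$$

It suffices to achieve regret at most $\theta$ for every $G_\omega=\omega U+(1-\omega)V$ with $\omega\in[0,1]$. Indeed, the regret for $L^{(\alpha)}$ is then at most
$$2(1-\alpha)\theta+2\alpha\sqrt\theta\le L^{(\alpha)}(2\theta).$$

Up to a term common to all trees, $G_\omega=2F_\mu$ for $\mu$ in a segment of probability measures. Run PORTFOLIO with the gain and gap restricted to that segment. On the event of Appendix C, we are done if $\zeta\le\theta/16$ and the final gap is below $\theta/4$.

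Assume $\zeta\le\theta/16$, and suppose the final gap is at least $\theta/4$. The derivation of (1) applies to the restricted family, with witnesses $\omega_i$. Put $x_i=U(h_i)-V(h_i)$. For $l\ne i$, adding the two cases of (1) gives the first inequality below, and its second case gives the second:
$$(\omega_i-\omega_l)(x_l-x_i)\ge\theta/4,\qquad\omega_i(x_i-x_l)\le2\sqrt\theta .$$

Cover $[0,1]$ by $[0,\sqrt\theta]$ and $O(\log(1/\theta))$ intervals of the form $[w,2w]$. Consider the $M$ indices whose $\omega_i$ lie in one interval. The range of their $\omega_i$, multiplied by the range of their $x_i$, is at most $2\sqrt\theta$. For the first interval this follows from $0\le x_i\le1/2$, and for the others from the second inequality.

Sort these indices by $\omega_i$. The first inequality makes the $x_i$ decreasing. Applying Cauchy–Schwarz to consecutive differences gives
$$(M-1)\sqrt\theta/2\le(2\sqrt\theta)^{1/2}.$$
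Hence $N\le C\theta^{-1/4}\log(1/\theta)$.

Choosing $N$ just above this bound forces the gap below $\theta/4$. By (3), the requirement $\zeta\le\theta/16$ holds for $\theta=C_d(\log n/n)^{4/5}$, where $C_d$ depends only on $d$. If this value exceeds $1/4$, the claim is trivial.

▷ **Lower bound.** Consider two-leaf tables whose positive and negative masses are $(a,\frac12-b)$ in leaf $0$ and $(\frac12-a,b)$ in leaf $1$. Near $(a,b)=(1/20,1/10)$,
$$F_{L^{(0)}}=2(a+b),\qquad F_{L^{(1)}}=2\sqrt{a(\tfrac12-b)}+2\sqrt{b(\tfrac12-a)}.$$
At that point, the partial derivatives of $F_{L^{(1)}}$ are $\sqrt8-\sqrt{2/9}$ and $\sqrt{9/2}-\sqrt{1/8}$. They differ, so the two risks are local coordinates. Let $f_0,f_1$ be their values at this point.

There is thus an absolute $z_0\in(0,1]$ such that, for all $\theta\le1$ and $z\in[0,z_0]$, some nearby table $t(z)$ has
$$F_{L^{(0)}}=f_0+\sqrt\theta\,z^2/2,\qquad F_{L^{(1)}}=f_1-z .$$
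Define $\alpha=\alpha(z)$ by $\alpha/(1-\alpha)=\sqrt\theta\,z$. Then $\alpha\le\sqrt\theta$, and
$$F_{L^{(\alpha)}}(t(z'))-F_{L^{(\alpha)}}(t(z))=(1-\alpha)\sqrt\theta\,(z-z')^2/2 .$$

Take $k=\lfloor\gamma_2n^{-4/5}m\rfloor$ for a small constant $\gamma_2$, and put $\theta=k/m$. Choose $N=\Theta(\theta^{-1/4})$ points $z_i$ with spacing $C_2\theta^{1/4}$, where $C_2$ is a large constant. Give each point $B=\lfloor K/N\rfloor$ coordinates.

In coordinate $(i,b)$, let $m-k$ ordinary examples follow $t(z_i)$, rounded as in Appendix D. Add $k$ hidden positive examples, the $l$-th with value $X^l_{ib}$. Set unused coordinates to zero. Table entries stay bounded away from zero, so rounding and hidden examples change each risk by $O(\theta)$.

For the loss with parameter $\alpha(z_i)$, the trivial tree and every split outside row $i$ have regret at least $\theta$, once $C_2$ is large. Within row $i$, moving one positive example from leaf $0$ to leaf $1$ lowers the risk by $(2-O(\alpha))/m\ge1/m$. So split $(i,b)$ has regret at least $\theta(\max_{b'}\bar X_{ib'}-\bar X_{ib})$.

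For $\eta=10^{-4}\theta$, we have $L^{(\alpha)}(\eta)\le2\eta+2\sqrt{\theta\eta}\le\theta/20$. An $\eta$-accurate release would therefore solve the problem of Lemma 7. That lemma would give $\theta m=\Omega(\theta^{-1/4}\log K/\varepsilon)$, that is, $\theta=\Omega(n^{-4/5})$. This is a contradiction for small $\gamma_2$. ∎

## F Proof of Theorem 6

There are at most $(2K+2)^r$ trees of depth at most $d$ with leaves labelled in $\{0,1\}$. Treat each as a single test, and run the depth-one algorithm of Appendix C on these tests. The parameter $n$ is replaced by a number at least $n/(3r)$. With probability at least $9/10$, the quantity $\operatorname{gap}(A_N)+2\zeta$ is then at most a public number
$$\xi=O\big(\min\{(r/n)^{2/3},\,(r\sqrt\Lambda/n)^{4/5}\}\big).$$

Write $Y=(1+y)/2$. For a $\{0,1\}$-valued classifier $g$, let $\ell_g(c)$ be the sample average of $(1-g(x))Y+c\,g(x)$. Minimising $\ell_g(c)$ over the labellings $g$ of a tree $h$ gives $\varphi_h(c)$.

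For each $c$, let $g_c$ minimise the estimated $\ell_g(c)$ among the published tests, their complements and the two constants, with a fixed rule for ties. Then
$$\ell_{g_c}(c)\le\min_{h\in\mathcal H}\varphi_h(c)+\xi\qquad\text{for all }c.\tag{9}$$

Given $L$, take $\lambda,\mu,\tilde L$ from Lemma 2 and set
$$H_L=\lambda\int(2g_c-1)\,d\mu(c).$$
The $g_c$ range over a finite set, so this is a finite linear combination of trees.

By the symmetry of $L$, we have $\psi_L(yH)=\max_u\{L(u)+(u-Y)H\}$. Checking $g=0$ and $g=1$ separately shows that
$$2\min\{u,c\}-u+(u-Y)(2g-1)\le2\big((1-g)Y+cg\big)-Y .$$
Put $g=g_c(x)$ and integrate against $\lambda\mu$. The left side becomes $\tilde L(u)+(u-Y)H_L(x)$, and the right side does not depend on $u$. Maximise over $u$, average over the sample, and use Lemma 2:
$$\frac1m\sum_i\psi_L(y_iH_L(x_i))\le2\lambda\int\ell_{g_c}(c)\,d\mu(c)-\lambda\bar Y+L(2\xi)-2\lambda\xi .$$
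By (9), for every $h\in\mathcal H$ the right side is at most
$$2\lambda F_\mu(h)-\lambda\bar Y+L(2\xi)=F_{\tilde L}(h)+L(2\xi)\le F_L(h)+L(2\xi).$$
Take $\eta=2\xi$. ∎
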